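# Sequential Learning with Endogenous Consideration Sets in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker (DM) who can explore the alternatives in her consideration set or search for new ones optimally follows an index policy. The index of search, however, depends on the entire history of past searches. We show that this dependence creates no curse of dimensionality. Suppose that flow payoffs are bounded, that the discount factor is $\delta<1$, and that the alternatives and the search technology can be simulated from any state already reached. Then the positive parts of the indices, the price of access to search, and the optimal payoff can be computed to within $\varepsilon$, and an $\varepsilon$-optimal policy can be implemented. The expected number of simulations and operations is polynomial in $1/\varepsilon$, in $1/(1-\delta)$, and in the numbers of alternatives held initially and expected per search. It does not depend on the state spaces. The result rests on a fully polynomial simulation algorithm for arbitrary optimal stopping problems with bounded rewards and bounded expected duration. The degree of the polynomial is large. If search has two intensities, or can uncover new search possibilities, exponentially many simulations are necessary.

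## 1 Introduction

People who can attend to only a few alternatives must decide when to look for more. Fershtman and Pavan (2020), hereafter FP, study this decision in a very general model. Each alternative has an index, search has an index of its own, and the DM always takes the option whose index is highest. The results of search may depend in any way on earlier search results.

Consider a consumer scrolling through the results of a query. Every page gives her products to inspect, and also changes her expectations about the pages that follow. Whether she should load another page depends on when she would stop loading pages afterwards, in each of exponentially many contingencies. FP's recursive formula expresses today's index in terms of the indices in all those contingencies. An analyst may be able to simulate the search engine perfectly and still be unable to evaluate the formula. Is the problem tractable in the generality in which it has been characterized?

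We show that it is, in the sense of polynomial time. With bounded flow payoffs, discounting, and a simulator that can be restarted from any state it has reached, an $\varepsilon$-optimal policy can be computed at an expected cost polynomial in $1/\varepsilon$, $1/(1-\delta)$, the size of the initial consideration set, and the expected number of alternatives per search. So can the DM's payoff and her willingness to pay for search (Theorem 2). We assume no smoothness, monotonicity, or low-dimensional sufficient statistic.

The main obstacle is already present when the DM only decides when to stop. To our knowledge, all earlier guarantees for general optimal stopping from a simulator are exponential either in the horizon or in a power of $1/\varepsilon$. Theorem 1 gives a bound polynomial in both, for any process with bounded rewards and bounded expected duration. It applies beyond search, for instance to path-dependent options with bounded payoffs and finitely many exercise dates, written on any number of assets.

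The proof has three ingredients. First, a known way of improving upper bounds on the value of a stopping problem halves the error in every round, whatever the horizon. Second, given a bound with error $\alpha$, the DM loses only $O(\alpha/n)$ if she considers stopping at a sparse set of random dates, whose frequency is governed by $n$ and not by the horizon. Third, coarse and inexpensive bounds can select the dates at which finer and more expensive ones are evaluated. Each constant-factor gain in accuracy then multiplies the cost by only a constant.

The existence of an index policy does not by itself explain these results. If search can uncover new search possibilities, an index policy remains optimal, yet exponentially many simulations are needed (Proposition 2).

The rest of this section reviews earlier work. Section 2 treats the decision to stop. Section 3 treats the general model, Section 4 considers extensions, and Section 5 concludes. Proofs omitted from the text are in the Appendix.

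### 1.1 Relation to the literature

Index policies originate with Gittins and Jones (1974). They were extended to branching problems by Weiss (1988), Weber (1992), and Keller and Oldale (2003), and applied to endogenous consideration sets by FP and Greminger (2022). Exact algorithms, such as that of Bertsimas and Niño-Mora (1996), enumerate the states. We use FP's payoff formula, which extends that of Whittle (1980). We also use the effective values that appear in Weber (1992), Kleinberg, Waggoner, and Weyl (2016), and Choi, Dai, and Kim (2018).

The closest computational work is Chen and Goldberg (2018). Their algorithm for general optimal stopping is polynomial in the horizon for each fixed accuracy, but its cost bound is exponential in a power of $1/\varepsilon$. Baas, Boucherie, and Braaksma (2023) apply their expansion to the Gittins index. The bounds of Kearns, Mansour, and Ng (2002), Zhou et al. (2023), and Beck et al. (2023) avoid the size of the state space but are not polynomial in the horizon. Rust (1997) requires regular transition densities, and regression methods such as that of Longstaff and Schwartz (2001) require a good set of basis functions.

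Several of our tools are borrowed. Pathwise upper bounds for stopping are due to Davis and Karatzas (1994), Rogers (2002), and Haugh and Kogan (2004). Chen and Glasserman (2007) iterate these bounds and prove convergence. Proposition 1 adds a horizon-free geometric rate, using a threshold argument of the kind found in prophet inequalities (Samuel-Cahn, 1984). Stopping at Poisson dates is studied by Dupuis and Wang (2002), and simulation by thinning is due to Lewis and Shedler (1979). Combining many coarse estimates with few fine ones is the principle of multilevel Monte Carlo (Giles, 2008).

## 2 When to stop searching

A *stopping problem* consists of a Markov chain $X$ with kernel $P$ on an arbitrary measurable space, a reward $z(x)\in[0,1]$ for stopping in state $x$, and a set of terminal states at which the DM must stop. From every state, the expected number of transitions needed to reach a terminal state is at most a known $H\ge1$. The state may be the entire history, so the Markov property is no restriction.

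Let $\zeta$ be the time of arrival at a terminal state, and let $V(x)=\sup_{\tau\le\zeta}\mathbb E_x z(X_\tau)$. As usual, $V=z$ at terminal states, $V=\max\{z,PV\}$ elsewhere, and it is optimal to stop as soon as $z=V$.

The problem is accessed through a *simulator*. Given a state $x$, it reports $z(x)$ and whether $x$ is terminal, and it returns an independent draw from $P(x,\cdot)$. We call it only at the initial state and at states it has returned before. The *cost* of an algorithm is its number of simulator calls, uniform random draws, and arithmetic operations, including comparisons and rounding.

**Theorem 1.** *There are an absolute constant $K$ and an algorithm with the following property. For every stopping problem, state $x$, and $\varepsilon\in(0,1/2)$, it returns an estimate $\hat V$ with $\mathbb E(\hat V-V(x))^2\le\varepsilon^2$, at expected cost at most $H^4\varepsilon^{-K}$.*

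The median of $O(\log(1/\rho))$ such estimates, computed with $\varepsilon/2$ in place of $\varepsilon$, is within $\varepsilon$ of $V(x)$ with probability at least $1-\rho$. In what follows, the value of $K$ may change from one statement to the next.

**Corollary 1.** *In every stopping problem, an $\varepsilon$-optimal rule can be implemented at expected cost at most $H^4\varepsilon^{-K}\log(2H)$ per decision.*

To see this, estimate $V(X_t)$ at each date to within $\varepsilon/4$, with $\rho=\varepsilon/(2H)$, and stop when $z\ge\hat V-\varepsilon/4$. Call this rule $\tau$, and let $\tau^*$ be the first date at which $z=V$. With probability at least $1-\varepsilon/2$, all estimates are accurate. In that case $\tau\le\tau^*$ and $z(X_\tau)\ge V(X_\tau)-\varepsilon/2$. The claim follows because $\mathbb E_xV(X_{\tau\wedge\tau^*})=V(x)$.

### 2.1 Halving the error of an upper bound

We first ignore costs. Suppose $f$ satisfies
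$$0\le f-V\le\alpha,\qquad b\equiv f-Pf\ge0\ \text{ at nonterminal states}.\tag{1}$$
Write $e=f-V$ and $g=f-z$, so that $0\le e\le\min\{g,\alpha\}$. Let $C_t=\sum_{s<t}b(X_s)$. For every stopping time $\sigma\le\zeta$,
$$\mathbb E_xC_\sigma=f(x)-\mathbb E_xf(X_\sigma).\tag{2}$$

Stopping at $\sigma$ therefore yields $f(x)-\mathbb E_x[g(X_\sigma)+C_\sigma]$. It is as if the DM received $f(x)$ up front, paid a charge $b$ for each step, and paid a fee $g$ on exit. With perfect foresight she would pay $D=\min_{t\le\zeta}\{g(X_t)+C_t\}$. Let $\mu(x)=\mathbb E_xD$.

**Proposition 1.** *If $f$ satisfies (1), then $f-\mu$ satisfies (1) with $\alpha/2$ in place of $\alpha$.*

**Proof of Proposition 1.** Conditioning on the first transition gives $\mu\le b+P\mu$, which is the second inequality in (1) for $f-\mu$. Evaluating $g+C$ at the optimal stopping time gives $\mu\le e$, so $f-\mu\ge V$.

Fix $\theta\ge0$. Let $\sigma$ be the first $t$ at which $g(X_t)+C_t\le\theta$, or $X_t$ is terminal, or $C_t+b(X_t)>\theta$. Then $C_\sigma\le\theta$. If $D\le\theta$, the first condition holds at $\sigma$. Since $V(X_t)$ is a supermartingale, (2) gives
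$$e(x)\le\mathbb E_x[C_\sigma+e(X_\sigma)]\le\theta+\alpha\Pr(D>\theta).$$
Integrating over $\theta\in[0,e(x)]$ yields $\mu\ge e^2/(2\alpha)$. Hence $e-\mu\le e-e^2/(2\alpha)\le\alpha/2$. ∎

Starting from $f\equiv1$, about $\log_2(1/\varepsilon)$ rounds suffice. However, each round evaluates the previous bound at every date of a simulated path, so a factor of $H$ is incurred in every round. The proof of Theorem 1 removes these factors.

### 2.2 Choosing the dates at which to consider stopping

**Proof of Theorem 1.** Step 1 introduces random clocks and a way of measuring their cost. Step 2 develops a version of Proposition 1 that can be simulated exactly and that also selects dates. Step 3 arranges these rounds so that their total cost is polynomial.

**Step 1.** Let the chain make its transitions at the arrivals of a Poisson process of rate one. This leaves $V$ unchanged, and $\mathbb E_x\zeta\le H$. All stopping times below are at most $\zeta$ and may use auxiliary randomness. For bounded $h$, Dynkin's formula reads
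$$h(x)-\mathbb E_xh(X_\sigma)=\mathbb E_x\int_0^\sigma(h-Ph)(X_t)\,dt.\tag{3}$$

A *clock* consists of a constant $\lambda$ and a randomized test. Proposals arrive at Poisson rate $\lambda$. At each proposal the test is run at the current state, with fresh randomness, and the clock rings if the test accepts. The clock's *rate* at $x$ is $\lambda$ times the probability of acceptance. Its *cost rate* is $\lambda$ times the expected cost of the test, which we take to be at least one. The expected number of rings up to a stopping time is the expected integral of the rate, and likewise for cost. Only the order of events will matter, so their actual times need not be simulated.

We use three operations on clocks. *Scaling* $\lambda$ scales both rates. *Adding* two clocks adds their rates and, up to a constant factor, their cost rates. *Thinning* subjects each ring to a second test. If the clock has rate $u$ and the second test has expected cost at most $R$, thinning adds $O(uR)$ to the cost rate.

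A function $u\ge0$ has *load* at most $N$ at scale $\alpha$ if, for all $x$ and $\sigma$,
$$\mathbb E_x\int_0^\sigma u(X_t)\,dt\le N\left(1+\frac{V(x)-\mathbb E_xV(X_\sigma)}{\alpha}\right).\tag{4}$$
Loads add. The constant function $1$ has load at most $H$. Because $V(x)\ge\mathbb E_xV(X_\sigma)$, a bound on the load at one scale remains valid at every smaller scale.

An *$\alpha$-bound of cost $W$*, where $W\ge H$, is a function $f$ satisfying (1), together with:

- an unbiased estimator of $f(x)$ with variance at most $\alpha^2$ and expected cost at most $W$, at every $x$;
- a clock of rate $b/\alpha$ whose cost rate has load at most $W$ at scale $\alpha$.

The function $f_0\equiv1$ is a $1$-bound of cost $W_0=O(H)$.

Finally, given a bounded rate $q$, let $V_q$ be the value when the DM may stop only at the rings of a clock of rate $q$, or at $\zeta$. Dynamic programming on the sequence of transitions and rings gives $V_q=z$ at terminal states and
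$$V_q-PV_q=q\,(z-V_q)^+\tag{5}$$
elsewhere. It is optimal to stop at the first ring at which $z\ge V_q$, or at $\zeta$ if there is none. The *loss* of $q$ is $\ell(q)=\sup_x(V-V_q)(x)$.

A constant rate $\lambda$ has loss at most $1/\lambda$. Indeed, on reaching a nonterminal state where $z=V$, the DM hears a ring before the next transition with probability $\lambda/(1+\lambda)$.

**Step 2.** A *round* takes three inputs:

- an $\alpha$-bound $f$ of cost $W$;
- a clock of rate $q$ with $\ell(q)\le\alpha/2$, whose rate and cost rate have loads at most $N\ge1$ and $M$, respectively, at scale $\alpha$;
- an integer $n\ge8$, with which we set $\eta=\alpha/n$.

A *quote* $G$ at $x$ is a noisy version of the exit fee $g(x)=f(x)-z(x)$. To draw it, average $\lceil20Nn^3\rceil$ estimates of $f(x)$, subtract $z(x)$, clip the result to $[0,2\alpha]$, and round to the nearest multiple of $\eta$.

A *run* from $x$ simulates the chain together with two clocks. The rings of the $q$-clock, and the date $\zeta$, are called *marks*. A fresh quote $G_s$ is drawn at each mark $s$. The second clock is the clock of $f$ scaled by $n$, so its rate is $b/\eta$. Each of its rings adds $\eta$ to a cumulative charge $C_t$, with $C_0=0$. The *outcome* of the run is
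$$D=\min\Big\{2\alpha,\ \min_{\text{marks }s}(G_s+C_s)\Big\}.$$
The run ends at $\zeta$ or when $C$ reaches $2\alpha$, since $D$ is then determined.

Let $\mu(x)=\mathbb E_xD$. The outputs of the round are
$$f'=f-\mu,\qquad b'=f'-Pf',\qquad q'=n^2b'/\alpha.$$

**Lemma 1.** *Every round has the following properties.*

*(i) At each nonterminal state, with $D$ and $G$ drawn independently from that state,*
$$b'=b\,\Pr(D=2\alpha)+q\,\mathbb E(D-G)^+\ge0.$$

*(ii) $-\ell(q)-2\eta\le f'-V\le\alpha/2+2\eta$.*

*(iii) $\ell(q')\le\ell(q)+20\eta$, and $q'$ has load at most $3n^2$ at scale $\alpha$.*

*(iv) Let $M'=K_0n^5N^3(M+W)$, where $K_0$ is a suitable absolute constant. A run has expected cost at most $M'$. There is a clock of rate $q'$ whose cost rate has load at most $M'$ at scale $\alpha$.*

The proof is in the Appendix. Part (i) is an exact identity even though quotes are noisy, and this is what allows rounds to be nested. Part (ii) is the counterpart of Proposition 1. Part (iii) says that the new charges identify good dates for stopping, and that the load of these dates does not depend on $N$ or $H$.

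**Step 3.** Let $\alpha_k=(3/4)^k$. Suppose that, for each $j\le k$, we have an $\alpha_j$-bound $f_j$ of cost $W_j$. We construct $f_{k+1}$.

Let $r_0=k$ and $r_{i+1}=\lfloor r_i/2\rfloor$, ending at the first $s$ with $r_s=0$. Begin with a clock of constant rate $q_0=2^{k+9}$. For $i=0,\dots,s$, perform a round with the bound $f_{k-r_i}$, the clock $q_i$, and
$$n_i=2^{r_i+9},\qquad\text{so that}\qquad\eta_i=\frac{\alpha_{k-r_i}}{n_i}=\Big(\frac23\Big)^{r_i}\frac{\alpha_k}{512}.$$
Let $q_{i+1}$ be the output clock of this round. Only the last round's output function is kept.

*Accuracy.* We have $\ell(q_0)\le\alpha_k/512$, and $r_0,\dots,r_{s-1}$ are distinct positive integers. By Lemma 1(iii) and induction on $i\le s$,
$$\ell(q_i)\le\frac{\alpha_k}{512}\Big(1+20\sum_{r\ge1}(2/3)^r\Big)=\frac{41}{512}\alpha_k.$$
Thus every round meets the requirement on the loss. By Lemma 1(ii), the output $f'$ of the last round satisfies
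$$-\tfrac{43}{512}\alpha_k\le f'-V\le\tfrac{258}{512}\alpha_k.$$
Together with Lemma 1(i), this shows that $f_{k+1}=f'+\alpha_k/8$ satisfies (1) with $\alpha_{k+1}$.

To estimate $f_{k+1}(x)$, take an estimate of $f_k(x)$, subtract an independent outcome $D$ of the last round, and add $\alpha_k/8$. This is unbiased and has variance at most $2\alpha_k^2$. The average of four copies has variance at most $\alpha_{k+1}^2$. The clock required for $f_{k+1}$ is $q_{s+1}$ scaled by $4/(3n_s^2)<1$.

*Cost.* Let $N_i$ and $M_i$ bound the loads of the rate and the cost rate of $q_i$. Scales decrease from round to round, so load bounds carry over. Lemma 1(iv) gives
$$M_{i+1}=K_0n_i^5N_i^3\,(M_i+W_{k-r_i}),\qquad W_{k+1}=O(M_{s+1}).$$
In round $0$, we have $N_0=2^{k+9}H$, $M_0=O(N_0)$, and $W_{k-r_0}=W_0=O(H)$. In round $i\ge1$, we have $N_i=3n_{i-1}^2\le2^{4r_i+22}$, because $r_{i-1}\le2r_i+1$. Hence, for an absolute constant $\Gamma$,
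$$M_1\le\Gamma^{k+1}H^4,\qquad M_{i+1}\le\Gamma^{r_i+1}(M_i+W_{k-r_i})\quad(i\ge1).$$

Since the $r_i$ at least halve at each step, $\sum_{j\ge i}(r_j+1)\le3(r_i+1)$. Unrolling the recursion, and enlarging $\Gamma$ to absorb a constant, we obtain
$$W_{k+1}\le\Gamma^{3(k+1)}H^4+\sum_{r=0}^{k-1}\Gamma^{3(r+1)}W_{k-r}.$$
The numbers $w_k=\Gamma^{-3k}W_k$ therefore satisfy $w_{k+1}\le H^4+\sum_{j=1}^kw_j$. It follows that $W_k\le(2\Gamma^3)^kH^4$ for all $k\ge1$.

Take $k=\lceil\log_{4/3}(2/\varepsilon)\rceil$. As an estimator of $V(x)$, the estimator of $f_k(x)$ has mean squared error at most $2\alpha_k^2\le\varepsilon^2$. Its expected cost is at most $W_k\le H^4\varepsilon^{-K}$. ∎

## 3 Exploration and expansion of the consideration set

### 3.1 General framework

We now turn to FP's model. In each period the DM explores an alternative, searches, or takes an outside option that pays zero.

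Exploring an alternative produces a flow payoff and a new state of that alternative. Their joint law depends on its current state. Searching produces a flow payoff (minus the cost of search), a new state of the search technology, and a finite batch of new alternatives. Their joint law depends on the state $\omega^S$ of the technology, which records past search costs and results. Draws are independent given these states, and options that are not chosen do not change. State spaces are arbitrary.

We assume that flow payoffs $U_t$ lie in $[-1,1]$, and that the expected size of a batch is at most a known $B\ge1$ in every state. The discount factor is $\delta\in(0,1)$, and we set $H=1/(1-\delta)$. A simulator draws the result of one exploration or one search from a given state. Each call costs one unit, plus one unit per new alternative.

Let $S$ denote the states of all available options. Let $\varphi(S,v)$ be the maximal value of $(1-\delta)\mathbb E\sum_t\delta^tU_t$ when the outside option pays $v\in[0,1]$ instead of zero. Define the index of an option in state $\omega$ by
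$$I(\omega)=\max\left\{0,\ \sup_{\pi,\ \tau\ge1}\frac{\mathbb E\sum_{t<\tau}\delta^tU_t}{\mathbb E\sum_{t<\tau}\delta^t}\right\},$$
where the rule $\pi$ uses only that option and, in the case of search, the alternatives it subsequently brings. This is the positive part of FP's index. Options with negative indices are never used.

We rely on the following result (FP, Theorem 1 and its proof). The index policy is optimal. Let $\kappa(y|S)$ be the number of periods this policy takes to bring all indices weakly below $y$, and let $F_S(y)=\mathbb E\,\delta^{\kappa(y|S)}$. Then, whether or not search is among the options,
$$\varphi(S,v)=v+\int_v^1\big(1-F_S(y)\big)\,dy,\qquad F_{S\vee S'}=F_SF_{S'},\tag{6}$$
where $S\vee S'$ pools two disjoint collections of options.

### 3.2 Computing the optimal policy

**Theorem 2.** *There are an absolute constant $K$ and algorithms that achieve the following, for every problem satisfying the assumptions of Subsection 3.1 and all $\varepsilon,\rho\in(0,1/2)$. Let $m$ be the number of alternatives in the initial state $S$.*

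*(i) In any state, the index $I$ of an alternative or of search can be estimated to within $\varepsilon$, with probability at least $1-\rho$, at expected cost at most $(BH/\varepsilon)^K\log(1/\rho)$.*

*(ii) The optimal payoff $\varphi(S,0)$ can be estimated to within $\varepsilon$, with probability at least $1-\rho$, at expected cost at most $((m+B)H/\varepsilon)^K\log(1/\rho)$.*

*(iii) Let $\gamma=\varepsilon/(4H)$. Estimate each option's index initially, upon its discovery, and after each use, with accuracy $\gamma$ and failure probability $\varepsilon/(4H^2(m+B+2))$. In each period, take the option with the highest estimate if that estimate exceeds $\gamma$, and the outside option otherwise. This policy earns at least $\varphi(S,0)-\varepsilon$.*

**Proof of Theorem 2.** Step 1 expresses the problem as two stopping problems, one nested in the other. Steps 2 and 3, which are in the Appendix, control the estimation errors and the loss from acting on the estimates.

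**Step 1.** The function $F_S$ is nondecreasing and equals one above the highest index in $S$. Let $Y(S)\in[0,1]$ be a random variable whose distribution function agrees with $F_S$ almost everywhere on $[0,1]$. By (6),
$$\varphi(S\vee S',v)=\mathbb E\,\varphi\big(S,\max\{v,Y(S')\}\big),\tag{7}$$
since both sides equal $1-\int_v^1F_SF_{S'}\,dy$.

For a single alternative, $Y$ can be drawn as follows. Simulate its successive states $\omega_0,\dots,\omega_T$, where $T$ is independent of them and $\Pr(T\ge t)=\delta^t$. Set
$$Y=\min_{t\le T}I(\omega_t).\tag{8}$$
Indeed, $\Pr(Y\le y)=\Pr(T\ge\kappa(y))=\mathbb E\,\delta^{\kappa(y)}$. This is the alternative's *effective value*. For a set of alternatives, $Y$ is the maximum of their independent effective values, or zero if the set is empty.

Taking the outside option leaves the state unchanged. Hence a single alternative satisfies
$$\varphi(\omega,v)=\max\big\{v,\ (1-\delta)\mathbb EU+\delta\,\mathbb E\varphi(\omega',v)\big\},\tag{9}$$
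where $\omega'$ is its next state. By (7), the search technology on its own satisfies
$$\varphi(\omega^S,v)=\max\big\{v,\ (1-\delta)\mathbb EU+\delta\,\mathbb E\varphi\big(\tilde\omega^{S},\max\{v,Y(A)\}\big)\big\},\tag{10}$$
where $\tilde\omega^S$ is its next state and $A$ is the new batch.

Each of (9) and (10) has a unique bounded solution, and each is the Bellman equation of a stopping problem. The state is a pair $(\omega,v)$, and stopping pays $v$. With probability $1-\delta$, a transition leads to a terminal state that pays $U$. The expected duration is $H$. After rewards are rescaled to $[0,1]$, Theorem 1 applies directly to (9). It thereby yields the indices needed in (8), and so an approximate simulator for (10). The Appendix completes the argument.

**Corollary 2.** *Under the same assumptions, the DM's willingness to pay for access to the search technology can be estimated with the accuracy and cost stated in Theorem 2(ii).*

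This willingness to pay is the difference between her optimal payoffs with and without search, and part (ii) applies to both.

## 4 Extensions

**Learning about the market.** Suppose, in the spirit of Rothschild (1974), that the observed categories of new alternatives are drawn from one of finitely many distributions, and the DM does not know which. With finitely many categories, one search can be simulated by drawing from her predictive distribution and updating her posterior. Simulating search then takes a number of operations polynomial in the numbers of distributions and categories, so Theorem 2 remains polynomial in both. In any Bayesian application, the simulator must sample from the predictive distribution given the history. The theorem does not address the cost of doing so for general priors.

**Richer forms of search.** FP mention two generalizations. In the first, the DM chooses an intensity each time she searches, and we allow this choice to affect the next state of the technology. In the second, search may uncover new, independent search possibilities. The second is a branching bandit and so still has an optimal index policy. Theorem 2 extends to neither. The argument is the hidden-leaf construction of Kearns, Mansour, and Ng (2002).

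**Proposition 2.** *Let $H\ge4$, and allow either two search intensities or searches that uncover new search possibilities. Suppose an algorithm with only simulator access estimates the optimal payoff of every such problem to within $1/5$, with probability at least $2/3$. Then, on some problem, it makes at least $2^{\lfloor H/2\rfloor}/6$ simulator calls in expectation.*

## 5 Concluding remarks

With bounded payoffs, discounting, and a simulator, the tradeoff between exploring a consideration set and expanding it can be resolved to any additive accuracy in polynomial time, however the search technology depends on its history. The reason is that the problem consists of two nested stopping problems, and that optimal stopping itself has polynomial simulation complexity.

The exponent of $1/\varepsilon$ delivered by the proof is very large, and the algorithm is not practical as written. We do not know the best exponent. Theorem 2 also leaves open the undiscounted problem and the problem with irreversible choice among alternatives.

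## References

Baas, S., R. J. Boucherie, and A. Braaksma (2023). "A sampling-based method for Gittins index approximation." arXiv:2307.11713.

Beck, C., A. Jentzen, K. Kleinberg, and T. Kruse (2023). "Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems." Preprint.

Bertsimas, D., and J. Niño-Mora (1996). "Conservation laws, extended polymatroids and multiarmed bandit problems." *Mathematics of Operations Research* 21.

Chen, N., and P. Glasserman (2007). "Additive and multiplicative duals for American option pricing." *Finance and Stochastics* 11.

Chen, Y., and D. A. Goldberg (2018). "Beating the curse of dimensionality in options pricing and optimal stopping." arXiv:1807.02227.

Choi, M., A. Y. Dai, and K. Kim (2018). "Consumer search and price competition." *Econometrica* 86.

Davis, M. H. A., and I. Karatzas (1994). "A deterministic approach to optimal stopping." In *Probability, Statistics and Optimisation*. Wiley.

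Dupuis, P., and H. Wang (2002). "Optimal stopping with random intervention times." *Advances in Applied Probability* 34.

Fershtman, D., and A. Pavan (2020). "Sequential learning with endogenous consideration sets." CEPR Discussion Paper 15018.

Giles, M. B. (2008). "Multilevel Monte Carlo path simulation." *Operations Research* 56.

Gittins, J. C., and D. M. Jones (1974). "A dynamic allocation index for the sequential design of experiments." In *Progress in Statistics*. North-Holland.

Greminger, R. P. (2022). "Optimal search and discovery." *Management Science* 68.

Haugh, M. B., and L. Kogan (2004). "Pricing American options: A duality approach." *Operations Research* 52.

Kearns, M., Y. Mansour, and A. Y. Ng (2002). "A sparse sampling algorithm for near-optimal planning in large Markov decision processes." *Machine Learning* 49.

Keller, G., and A. Oldale (2003). "Branching bandits: A sequential search process with correlated pay-offs." *Journal of Economic Theory* 113.

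Kleinberg, R., B. Waggoner, and E. G. Weyl (2016). "Descending price optimally coordinates search." *ACM Conference on Economics and Computation*.

Lewis, P. A. W., and G. S. Shedler (1979). "Simulation of nonhomogeneous Poisson processes by thinning." *Naval Research Logistics Quarterly* 26.

Longstaff, F. A., and E. S. Schwartz (2001). "Valuing American options by simulation: A simple least-squares approach." *Review of Financial Studies* 14.

Rogers, L. C. G. (2002). "Monte Carlo valuation of American options." *Mathematical Finance* 12.

Rothschild, M. (1974). "Searching for the lowest price when the distribution of prices is unknown." *Journal of Political Economy* 82.

Rust, J. (1997). "Using randomization to break the curse of dimensionality." *Econometrica* 65.

Samuel-Cahn, E. (1984). "Comparison of threshold stop rules and maximum for independent nonnegative random variables." *Annals of Probability* 12.

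Weber, R. (1992). "On the Gittins index for multiarmed bandits." *Annals of Applied Probability* 2.

Weiss, G. (1988). "Branching bandit processes." *Probability in the Engineering and Informational Sciences* 2.

Whittle, P. (1980). "Multi-armed bandits and the Gittins index." *Journal of the Royal Statistical Society B* 42.

Zhou, Z., G. Wang, J. Blanchet, and P. W. Glynn (2023). "Unbiased optimal stopping via the MUSE." *Stochastic Processes and their Applications*.

## A Proofs

**Proof of Lemma 1.** For the analysis, let marks, quotes, and charges continue until $\zeta$. This does not affect $D$. Charges accrue at expected rate $b$, so (3) implies that (2) holds for the present $C$.

Let $\bar\sigma$ be the end of a run from $x$. Since $C_{\bar\sigma}\le2\alpha$, (1) and (2) give $V(x)-\mathbb E_xV(X_{\bar\sigma})\le3\alpha$. By (4),
$$\text{a function of load at most }L\text{ has expected integral at most }4L\text{ over a run.}\tag{11}$$
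In particular, a run draws at most $4N+1\le5N$ quotes in expectation.

Call a quote *accurate* if $|G-\min\{g,2\alpha\}|\le\eta$. This holds whenever the average of the estimates is within $\eta/2$ of $f$. By Chebyshev's inequality, a quote is inaccurate with conditional probability at most $1/(5Nn)$. Therefore
$$\Pr(\text{some quote in a run is inaccurate})\le1/n.\tag{12}$$

*Part (i).* The first event of a run from a nonterminal state is a transition, a mark, or a charge, at rates $1$, $q$, and $b/\eta$. After a mark or a charge, the remainder is an independent run from the same state. Hence
$$\Big(1+q+\frac b\eta\Big)\mu=P\mu+q\,\mathbb E\min\{G,D\}+\frac b\eta\,\mathbb E\min\{2\alpha,D+\eta\}.$$
Because $D$ and $2\alpha$ are multiples of $\eta$, this rearranges to
$$P\mu-\mu=q\,\mathbb E(D-G)^+-b\Pr(D<2\alpha).$$
Substituting into $b'=b+P\mu-\mu$ proves (i).

*Part (ii).* Let $\tau$ be the optimal rule for $V_q$. It stops at a mark and does not depend on the quotes. Thus $D\le G_\tau+C_\tau$, and
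$$\mathbb EG_\tau\le\mathbb Eg(X_\tau)+\eta+\frac{2\alpha}{5Nn}\le\mathbb Eg(X_\tau)+2\eta.$$
By (2),
$$\mathbb E_x[g(X_\tau)+C_\tau]=f(x)-V_q(x).\tag{13}$$
Hence $f'\ge V_q-2\eta$, which gives the lower bound.

For the upper bound, fix $\theta\in[0,\alpha]$. Let $\sigma$ be the earliest of the first mark with $G_s+C_s\le\theta$, the first time at which $C>\theta$, and $\zeta$. Then $\sigma\le\bar\sigma$ and $C_\sigma\le\theta+\eta$, so $C_\sigma+e(X_\sigma)\le\theta+\eta+\alpha$.

If $D\le\theta$, then $\sigma$ is a mark with $G_\sigma+C_\sigma\le\theta$. If its quote is also accurate, then $e(X_\sigma)\le G_\sigma+\eta$, so $C_\sigma+e(X_\sigma)\le\theta+\eta$. Using (2), (12), and the supermartingale property of $V$,
$$e(x)\le\mathbb E_x[C_\sigma+e(X_\sigma)]\le\theta+2\eta+\alpha\Pr(D>\theta).$$
Let $y=(e(x)-2\eta)^+\le\alpha$. Integrating over $\theta\in[0,y]$ gives $\mu(x)\ge y^2/(2\alpha)$. Therefore
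$$f'(x)-V(x)\le2\eta+y-\frac{y^2}{2\alpha}\le2\eta+\frac\alpha2.$$

*Part (iii).* Since $f'-V=e-\mu$ lies in $[-2\alpha,\alpha]$, (3) gives
$$\mathbb E_x\int_0^\sigma b'(X_t)\,dt\le V(x)-\mathbb E_xV(X_\sigma)+3\alpha.$$
So $q'=n^2b'/\alpha$ has load at most $3n^2$. It remains to show that $\Lambda\equiv\sup_x(V_q-V_{q'})^+(x)$ is at most $20\eta$.

At each mark $s<\zeta$, draw the outcomes of $n$ fresh runs from $X_s$. Say that the mark is *retained* if one of them exceeds $G_s$. The mark $\zeta$ is always retained. Outcomes and quotes are multiples of $\eta$, so before $\zeta$ retained marks occur at a rate of at most
$$nq\Pr(D>G)\le\frac{nq}{\eta}\,\mathbb E(D-G)^+\le\frac{nb'}{\eta}=q'.$$

Let $\sigma$ be any stopping time, and let $\mathcal E$ be an event, known at $\sigma$, on which $\sigma$ is a retained mark. Then
$$\mathbb E_x\big[z(X_\sigma)\mathbf 1_{\mathcal E}+V_{q'}(X_\sigma)\mathbf 1_{\mathcal E^c}\big]\le V_{q'}(x).\tag{14}$$
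Indeed, the expression in brackets is at most $V_{q'}(X_\sigma)$ plus the sum of $(z-V_{q'})^+$ over the retained marks up to $\sigma$. The mark $\zeta$ contributes zero. The sum has expectation at most $\mathbb E_x\int_0^\sigma q'(z-V_{q'})^+dt$, and (14) follows from (3) and (5).

Again let $\tau$ be the optimal rule for $V_q$. Since $z(X_\tau)\ge V_q(X_\tau)\ge V(X_\tau)-\alpha/2$, we have $g(X_\tau)\le3\alpha/2$. Set $\theta=g(X_\tau)+\eta$. As $n\ge8$, we have $\theta+\eta<2\alpha$. Call a mark $s\ge\tau$ *good* if
$$G_s+C_s-C_\tau\le\theta.$$
Let $\sigma\ge\tau$ be the earliest of the first retained good mark, the first time at which $C-C_\tau>\theta$, and $\zeta$. Then $C_\sigma-C_\tau\le2\alpha$. Let $\mathcal E$ be the event that $\sigma$ is a retained good mark with an accurate quote.

We claim that $\Pr(\mathcal E^c)\le3/n$. If the quote at $\tau$ is accurate, then $\tau$ is good. If some good mark is retained, the first such mark is $\sigma$. So $\mathcal E$ can fail only in one of two ways.

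(a) Some quote in $[\tau,\sigma]$ is inaccurate. The quotes in $(\tau,\sigma]$ belong to a run started at $\tau$. By (12) and the bound for the single quote at $\tau$, this has probability at most $2/n$.

(b) There is a good mark, but none is retained. Condition on the history up to a good mark $s<\zeta$, including its quote but not its retention draws. Let $p$ be the probability that a run from $X_s$ has an outcome above $G_s$. The mark is retained with probability $1-(1-p)^n$.

The actual continuation after $s$ is one more independent run. If its outcome is at most $G_s$, then, because $G_s<2\alpha$, some later mark $s'$ has $G_{s'}+C_{s'}-C_s\le G_s$ and is therefore good. Hence the conditional probability that $s$ is unretained and is the last good mark is at most
$$p(1-p)^n\le\frac{1-(1-p)^n}{n}.$$
Multiply by the indicator that no earlier good mark was retained, sum over good marks, and take expectations. There are finitely many marks, and at most one is the first retained good mark. So (b) has probability at most $1/n$, which proves the claim.

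On $\mathcal E$, we have $\min\{g(X_\sigma),2\alpha\}\le G_\sigma+\eta<2\alpha$, and therefore
$$g(X_\sigma)+C_\sigma-C_\tau\le\theta+\eta=g(X_\tau)+2\eta.$$
On $\mathcal E^c$, since $f-V_{q'}\le\alpha+\ell(q)+\Lambda$,
$$(f-V_{q'})(X_\sigma)+C_\sigma-C_\tau\le\tfrac72\alpha+\Lambda.$$
Combining these bounds with (14), (2), and $g\ge0$ gives
$$f(x)-V_{q'}(x)\le\mathbb E_x[g(X_\tau)+C_\tau]+2\eta+\frac3n\Big(\frac72\alpha+\Lambda\Big).$$
By (13), $\Lambda\le\frac{25}2\eta+\frac3n\Lambda$. Since $\Lambda$ is finite and $n\ge8$, we conclude that $\Lambda\le20\eta$.

*Part (iv).* By (11), a run spends at most $4M$ on the mark clock and at most $4nW$ on the charge clock, in expectation. It makes at most $H\le W$ transitions and draws at most $5N$ quotes in expectation. Each quote has expected cost $O(Nn^3W)$. So, from every state, a run together with one extra quote has expected cost at most
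$$R=O(M+N^2n^3W).$$

Build a clock of rate $b'/\alpha$ by adding two clocks:

- Thin the clock of rate $b/\alpha$, accepting when a fresh run has outcome $2\alpha$.
- Scale the $q$-clock by two and thin it, accepting with probability $(D-G)^+/(2\alpha)$ for a fresh outcome and a fresh quote.

By part (i), the rates sum to exactly $b'/\alpha$. By (1) and (3), $b/\alpha$ has load at most one. The cost rate of the sum therefore has load $O(W+R+M+NR)=O(NR)$. Scaling by $n^2$ gives a clock of rate $q'$ whose cost rate has load $O(n^2NR)=O(n^5N^3(M+W))$. ∎

**Proof of Theorem 2: Steps 2 and 3.**

**Step 2.** For a single option in state $\omega$, the definition of the index implies
$$\varphi(\omega,v)=v\ \text{ if }v\ge I(\omega),\qquad\varphi(\omega,v)\ge v+\frac{I(\omega)-v}{H}\ \text{ if }v<I(\omega).\tag{15}$$
This is because $\varphi(\omega,v)-v$ is the positive part of $\sup_{\pi,\tau\ge1}(1-\delta)\mathbb E\sum_{t<\tau}\delta^t(U_t-v)$, and $\mathbb E\sum_{t<\tau}\delta^t\ge1$.

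Let $1/\beta$ be an integer. Estimate $\varphi(\omega,v)$ to within $\beta/(4H)$ at each $v\in\{0,\beta,\dots,1\}$. Return the least $v$ whose estimate is at most $v+\beta/(2H)$, or $1$ if there is none. When all estimates are accurate, (15) shows that every $v\ge I(\omega)$ passes this test and that no $v\le I(\omega)-\beta$ does. The result is then within $\beta$ of the index. Applying Theorem 1 to (9), and taking medians, proves (i) for alternatives.

In particular, for any $\xi\in(0,1/2)$, the index of an alternative can be estimated by a number in $[0,1]$ with mean absolute error at most $\xi$, at a cost polynomial in $H/\xi$. Use such estimates in (8). Since $\mathbb E(T+1)=H$, each effective value then has mean absolute error at most $H\xi$. The resulting draw $\hat Y(A)$ for a new batch satisfies $\mathbb E|\hat Y(A)-Y(A)|\le BH\xi$.

Let $\hat\varphi$ solve (10) with $\hat Y$ in place of $Y$. By (6), $\varphi$ is 1-Lipschitz in $v$. Subtracting the two Bellman equations gives
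$$\|\hat\varphi-\varphi\|_\infty\le\delta\big(\|\hat\varphi-\varphi\|_\infty+BH\xi\big),\qquad\text{so}\qquad\|\hat\varphi-\varphi\|_\infty\le BH^2\xi.$$

The stopping problem that defines $\hat\varphi$ can be simulated exactly. From every state, one transition has expected cost polynomial in $BH/\xi$. Apply Theorem 1 to this problem. The expected total cost is at most a constant times the product of that transition cost and the bound in the theorem. Thus $\varphi(\omega^S,v)$ can be estimated to any accuracy $\varepsilon'$ at a cost polynomial in $BH/\varepsilon'$. The grid procedure now proves (i) for search.

For (ii), let $A_0$ be the initial set of alternatives. By (7), $\varphi(S,0)=\mathbb E\varphi(\omega^S,Y(A_0))$. Draw $\hat Y(A_0)$, estimate $\hat\varphi(\omega^S,\hat Y(A_0))$ with root mean squared error $\varepsilon/4$, and clip the estimate to $[0,1]$. If search is unavailable, use $\hat Y(A_0)$ itself. The bias is at most $mH\xi+BH^2\xi+\varepsilon/4$. For $\xi=\varepsilon/(4(m+B)H^2)$, this is at most $\varepsilon/2$. By Hoeffding's inequality, averaging $O(\varepsilon^{-2}\log(1/\rho))$ independent draws proves (ii).

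**Step 3.** Let $Q_i(S,v)$ be the payoff from using option $i$ once and then continuing optimally. Call $\varphi(S,0)-Q_i(S,0)$ the *regret* of that choice. It lies in $[0,2]$. By telescoping the Bellman equation, the loss of any policy is the expected discounted sum of its regrets.

Let $I^*$ be the highest index in $S$, and suppose option $i$, in state $\omega$, has index $I(\omega)>0$. Recall that $\varphi(\omega,y)=\max\{y,Q_i(\omega,y)\}$. For $y<I(\omega)$, (15) gives $Q_i(\omega,y)=\varphi(\omega,y)>y$. For $y\ge I(\omega)$, we have $\varphi(\omega,y)=y$, and $Q_i(\omega,y)\ge I(\omega)$ because $Q_i$ is nondecreasing in $y$. Hence
$$\varphi(\omega,y)-Q_i(\omega,y)\le(y-I(\omega))^+.$$

Let $S'$ collect the other options, so that $Y(S')\le I^*$. Applying (7) both before and after the use of $i$ gives
$$\varphi(S,0)-Q_i(S,0)=\mathbb E\big[\varphi(\omega,Y(S'))-Q_i(\omega,Y(S'))\big]\le I^*-I(\omega).$$

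Suppose all current estimates are within $\gamma$ of the true indices. If the policy in (iii) explores or searches, the chosen option has a positive index of at least $I^*-2\gamma$, so its regret is at most $2\gamma$. If the policy takes the outside option, then $I^*\le2\gamma$. Its regret is then $(1-\delta)\varphi(S,0)$, which is at most $I^*$ by (6).

By period $t$, at most $m+1+t(B+1)$ estimates have been made in expectation. With failure probability $\rho'=\varepsilon/(4H^2(m+B+2))$ for each, the total loss is at most
$$\sum_{t\ge0}\delta^t\Big(2\gamma+2\rho'\big(m+1+t(B+1)\big)\Big)\le2\gamma H+2\rho'H^2(m+B+2)=\varepsilon.$$
∎

**Proof of Proposition 2.** Let $T=\lfloor H/2\rfloor$. The consideration set is initially empty and search is free. Search states are binary words of length at most $T-1$, starting from the empty word, together with an exhausted state in which nothing is ever found.

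With two intensities, searching at a word of length below $T-1$ appends the chosen intensity. With new search possibilities, it appends $0$ and creates a second search option with $1$ appended. In both cases, searching at a word of length $T-1$ exhausts that option.

In the null problem no alternative is ever found, and the optimal payoff is zero. For each word $w$ of length $T-1$, consider the problem that differs only in that searching at $w$ brings an alternative paying $1$ forever. Its optimal payoff is $\delta^T\ge1-T/H\ge1/2$.

The algorithm behaves identically on these two problems until it calls the simulator at $w$. Its output must be at most $1/5$ with probability at least $2/3$ on the null problem, and can be so with probability at most $1/3$ on the other. On the null problem it must therefore call the simulator at $w$ with probability at least $1/3$. Summing over the $2^{T-1}$ words gives at least $2^T/6$ calls in expectation. ∎
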